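# OPERATOR MEANS AND AN ORDER BARRIER FOR WEIGHTED SOLVERS THAT KEEP NEWTON'S BALL OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare solvers that evaluate the derivative at finitely many points of the Newton segment and then make two corrections with analytic operator weights. The only criterion is a center continuity condition on the first derivative. Over all real Banach spaces, none of these solvers has a larger radius of convergence than Newton's method. Newton's radius is attained if and only if both corrections use averages of inverses of convex combinations of the computed derivatives. For two derivatives, these averages are the Kubo–Ando means. Every other choice has a cycle strictly inside Newton's ball for some smooth finite system, both in the sum norm and in the maximum norm. Consequently, five is the highest order in this class that is compatible with Newton's radius. The barrier depends on the norm: under a center-Lipschitz condition, one sixth-order solver of the class has a larger radius than Newton's method in every Hilbert space.

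**Key words:** *Banach space, local convergence, weight function, operator mean, order barrier.*

**2020 Mathematics Subject Classification:** *65J15, 65H10, 47A64, 60G09*

## 1. Introduction

Let $B_1,B_2$ be real Banach spaces, let $\Omega\subset B_1$ be open, and let $F:\Omega\to B_2$ be continuously differentiable. To approximate a solution $x_*$ of
$$F(x)=0,$$
Alzahrani, Behl and Alshomrani [1] proposed the family
$$
\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-A(V_n)F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-2\big(3(F'(x_n)+F'(y_n))^{-1}-F'(x_n)^{-1}\big)F(z_n),
\end{aligned}\tag{1}
$$
where $V_n=(F'(x_n)+F'(y_n))^{-1}F'(x_n)$. It has order six for suitable weights $A$.

Argyros and George [2] asked which of several methods has the largest ball of convergence when the criteria are the same. They obtained a lower bound for the radius of (1) with a general weight. That bound depends on $A$ only through an estimate of $\|I-A(V)\|$, so it always favors $A=I$. Moreover, a comparison of lower bounds does not rank the true radii.

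We treat the weights as the unknowns and ask: *which weights give the largest true radius, and what order can they have?* Fix nodes $0=h_0<h_1<\dots<h_k\leqslant1$ and consider
$$
\begin{aligned}
y_n^i&=x_n-h_iF'(x_n)^{-1}F(x_n),\qquad D_i=I-F'(x_n)^{-1}F'(y_n^i),\\
z_n&=x_n-W_1(D)F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-W_2(D)F'(x_n)^{-1}F(z_n).
\end{aligned}\tag{2}
$$
Here $D=(D_1,\dots,D_k)$, and $W_1,W_2$ are analytic at $0$ with value $I$ there. The $D_i$ need not commute. The family (1) is the case
$$k=1,\qquad h_1=\tfrac23,\qquad W_1=A\big((2I-D)^{-1}\big),\qquad W_2=6(2I-D)^{-1}-2I.$$

Our common criterion is the center condition of [2], with no other bound on $F'$. Theorem 1 shows that the largest radius of (2), over all Banach spaces, is Newton's radius, and it identifies all weights that attain it. Theorem 2 shows that these weights give order at most five, however many nodes are used. Theorem 3 shows that the barrier fails in Hilbert spaces under a center-Lipschitz condition.

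Newton's radius under a center condition is known; see Wang and Li [12]. For higher-order methods, Huang [4] found the optimal radius of the fourth-order Euler iteration under a condition on higher derivatives. Computable radii for Jarratt-type methods continue to be studied; see, for example, [9]. These works analyze given methods. We know of no earlier necessary and sufficient condition on the weights.

The idea that estimates in arbitrary norms force positive coefficients, and hence order barriers, is borrowed from the work of Spijker [11] and Kraaijevanger [7] on time-stepping methods. In our setting the positive coefficients turn out to form the law of a random sequence, which a theorem of Ryll-Nardzewski [10] identifies.

Section 2 contains the convergence analysis, Section 3 the examples, and Section 4 the conclusions.

## 2. Local convergence

Let $\omega_0:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\omega_0(0)=0$. Define
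$$\gamma(s)=\int_0^1\omega_0(\tau s)\,d\tau,\qquad \Phi(s)=s\gamma(s)=\int_0^s\omega_0(\tau)\,d\tau .$$
Assume that the equation
$$2\omega_0(s)+\gamma(s)=1$$
has a positive solution $R$, which is then unique. This is *Newton's radius* (see Remark 1(a)). For $\omega_0(s)=Ls$ it equals $2/(5L)$. The function
$$g(s)=\frac{\omega_0(s)+\gamma(s)}{1-\omega_0(s)}$$
increases on $[0,R]$ from $0$ to $1$.

We write $U(x,r)$ for an open ball and put $e_n=\|x_n-x_*\|$. The conditions $(\mathcal A)$ are:

$(\mathcal A_1)$ $F(x_*)=0$, and $F'(x_*)$ has a bounded inverse.

$(\mathcal A_2)$ $\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\leqslant\omega_0(\|x-x_*\|)$ for all $x\in\Omega$.

$(\mathcal A_3)$ $U(x_*,R)\subset\Omega$.

For a word $u=u_1\dots u_m$, write $|u|=m$ and $D_u=D_{u_1}\cdots D_{u_m}$, and use the same notation for other indexed families. A *weight* is a rule $D\mapsto W(D)$ such that
$$W(D)=\sum_u d(u)D_u\tag{3}$$
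whenever $\max_i\|D_i\|<\sigma$ for some equivalent norm on the space. Here $u$ runs over the words in the letters $1,\dots,k$, the coefficients are real, $d(\emptyset)=1$, and $\sigma>0$ satisfies $\sum|d(u)|\sigma^{|u|}<\infty$. This covers real rational expressions regular at $0$ and, for $k=1$, the holomorphic functional calculus, subject to $W(0)=I$.

Let $\Delta=\{(\lambda_0,\dots,\lambda_k):\lambda_i\geqslant0,\ \sum\lambda_i=1\}$. We call $W$ a *mean* if its series is that of
$$\int_\Delta\Big(I-\sum_{i=1}^k\lambda_iD_i\Big)^{-1}d\mu(\lambda)$$
for a probability measure $\mu$ on $\Delta$. A mean is always evaluated by this integral. Thus, in (2),
$$W(D)F'(x_n)^{-1}=\int_\Delta\Big(\sum_{i=0}^k\lambda_iF'(y^i_n)\Big)^{-1}d\mu(\lambda).\tag{4}$$

We attach a second set of coefficients to each weight. Let $X_1,\dots,X_k$ be noncommuting variables, and put $X_0=1-X_1-\dots-X_k$. For a word $w$ in the letters $0,\dots,k$, expand $X_w$ in the monomials $X_u$ and replace each $X_u$ by $d(u)$. Call the resulting number $c(w)$. Since $\sum_{i=0}^kX_i=1$, we have
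$$\sum_{i=0}^kc(w\,i\,w')=c(ww'),\qquad \sum_{|w|=m}c(w)=1.\tag{5}$$

**Lemma 1.** *(a) A weight is a mean if and only if $c(w)\geqslant0$ for all $w$.*

*(b) Let $\|U_i\|\leqslant1$ for $0\leqslant i\leqslant k$, and suppose that $U_w$ depends only on $|w|$ when $|w|>N$. Let $0\leqslant\alpha<1$, $A_i=I-\alpha U_i$ and $D_i=I-A_0^{-1}A_i$. Then the $D_i$ are arbitrarily small in suitable equivalent norms, and*
$$W(D)A_0^{-1}=\sum_{m=0}^\infty\alpha^m\sum_{|w|=m}c(w)U_w.\tag{6}$$

**Proof.** (a) For a mean, $d(u)=\int\lambda_u\,d\mu$, and hence $c(w)=\int\lambda_w\,d\mu\geqslant0$.

Conversely, let $c\geqslant0$. By (5) with $w'$ empty and Kolmogorov's extension theorem, there is a random sequence in $\{0,\dots,k\}$ that begins with $w$ with probability $c(w)$. By (5) with general $w'$, deleting a term does not change its law. Hence all its subsequences have the same law.

Ryll-Nardzewski's theorem ([10]; [6, Theorem 1.1]) states that an infinite random sequence with this property is a mixture of independent, identically distributed sequences. Thus $c(w)=\int\lambda_w\,d\mu$ for a probability measure $\mu$ on $\Delta$. Finally, $d(u)=c(u)$ for words without the letter $0$.

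(b) Put $Z_0=U_0$ and $Z_i=U_i-U_0$ for $i\geqslant1$. Then $D_i=\alpha(I-\alpha Z_0)^{-1}Z_i$. If $|w|>N$ and $w$ contains a nonzero letter, then $Z_w=0$, because $Z_w$ is a combination of equal operators with coefficients summing to zero. Hence $D_u=0$ for $|u|>N$. In the norm $\sum_u\eta^{-|u|}\|D_up\|$, each $D_i$ therefore has norm at most $\eta$.

So (3) applies and gives the absolutely convergent series
$$W(D)A_0^{-1}=\sum_w\alpha^{|w|}d(w^\circ)Z_w,$$
where $w^\circ$ is $w$ with its zeros erased. To obtain (6), raise the identity
$$1\otimes Z_0+\sum_{i=1}^kX_i\otimes Z_i=\sum_{i=0}^kX_i\otimes U_i$$
to the power $m$ and replace each $X_u$ by $d(u)$. □

The next lemma shows that $(\mathcal A_2)$ leaves values and derivatives at finitely many points largely independent.

**Lemma 2.** *Let $X$ be a finite-dimensional normed space. Let $U(q_l,r_l)$ be finitely many disjoint balls with $0<r_l\leqslant\|q_l\|$, and let $g_l\in X$ satisfy*
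$$\|g_l\|<\Phi(\|q_l\|)-\Phi(\|q_l\|-r_l).$$
*Let $p_i$ be finitely many distinct points, and let $E_i$ be operators with $\|E_i\|<\omega_0(\|p_i\|)$. Then there is a $C^\infty$ map $F:X\to X$ that satisfies $(\mathcal A)$ with $\Omega=X$, $x_*=0$ and $F'(0)=I$, and such that*
$$F(q_l)=q_l+g_l,\qquad F'(p_i)=I+E_i.$$

**Proof.** The inequalities for $g_l$ are strict. Hence, for small $\eta>0$, there are continuous functions $\varphi_l\geqslant0$ with integral $1$ and the following properties:

- $\varphi_l$ vanishes outside $[\eta,r_l-\eta]$ and within distance $\eta$ of each number $\|p_i-q_l\|$;
- $\|g_l\|\varphi_l(s)\leqslant\omega_0(\|q_l\|-s-\eta)$ on $[\eta,r_l-\eta]$.

Define
$$G(p)=\sum_lg_l\int_{\|p-q_l\|}^\infty\varphi_l(s)\,ds .$$
The summands are Lipschitz and have disjoint supports. Since $\|q_l\|-\|p-q_l\|\leqslant\|p\|$, we have $\|G'(p)\|\leqslant\omega_0(\max\{\|p\|-\eta,0\})$ almost everywhere. Moreover, $G$ equals $0$ on $U(0,\eta)$, equals $g_l$ on $U(q_l,\eta)$, and is constant on each $U(p_i,\eta)$.

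Convolve $G$ with a smooth probability density supported in $U(0,\eta/2)$. The result $G_1$ satisfies $\|G_1'(p)\|\leqslant\omega_0(\|p\|)$ and takes the same constant values on the balls of radius $\eta/2$.

For $\delta>0$, choose a smooth $\chi:X\to[0,1]$ that equals $1$ near $0$, is supported in $U(0,\delta)$, and satisfies $\|p\|\,\|\chi'(p)\|\leqslant\delta$. A slowly varying function of the logarithm of a Euclidean norm has these properties. Put
$$F(p)=p+G_1(p)+\sum_i\chi(p-p_i)E_i(p-p_i).$$
For small $\delta$, the new terms have disjoint supports on which $G_1'=0$, and they vanish near $0$ and at every $q_l$. Their derivatives have norm at most $(1+\delta)\|E_i\|\leqslant\omega_0(\|p_i\|-\delta)$. Thus $F$ has all the required properties. □

We can now characterize the weights with the largest radius.

**Theorem 1.** *Fix the nodes and the weights in (2).*

*(i) Suppose that $W_1$ and $W_2$ are means and that $(\mathcal A)$ holds. Then, for every $x_0\in U(x_*,R)$, the iterates are well defined and converge to $x_*$, with*
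$$\|y_n^i-x_*\|\leqslant e_n,\qquad\|z_n-x_*\|\leqslant g(e_n)e_n,\qquad e_{n+1}\leqslant g(e_n)^2e_n.\tag{7}$$

*(ii) Suppose that $W_1$ or $W_2$ is not a mean. Then, for some $m$, there are a $C^\infty$ map $F:\mathbb R^m\to\mathbb R^m$ satisfying $(\mathcal A)$ on all of $\mathbb R^m$ and a point $x_0\in U(x_*,R)$ such that $x_2=x_0\ne x_1$. Such an example exists for the sum norm, and also for the maximum norm.*

*(iii) For any weights and any $r>R$, such a cycle exists with $e_0=r$.*

**Proof.** (i) Replacing $F$ by $F'(x_*)^{-1}F(x_*+\cdot)$, we may assume that $x_*=0$ and $F'(0)=I$. Let $e_n<R$, $\|p\|\leqslant e_n$ and $\|P-I\|\leqslant\omega_0(e_n)$. By $(\mathcal A_2)$ we have $\|F(p)-p\|\leqslant\gamma(e_n)\|p\|$. The Banach lemma then gives
$$\|p-P^{-1}F(p)\|=\big\|P^{-1}\big((P-I)p-(F(p)-p)\big)\big\|\leqslant g(e_n)\|p\|.\tag{8}$$
Take $p=x_n$ and $P=F'(x_n)$. Since $y_n^i$ lies between $x_n$ and its Newton iterate, $\|y_n^i\|\leqslant e_n$. Hence (8) holds for every convex combination $P$ of the $F'(y_n^i)$. Integrating as in (4), first with $p=x_n$ and then with $p=z_n$, we obtain (7). Convergence follows from $g(e_0)<1$.

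(ii) Put $\alpha_*=\omega_0(R)$ and $a_*=\Phi(R)$. The equation for $R$ reads
$$R+a_*=2(1-\alpha_*)R.\tag{9}$$
By Lemma 1(a), one of the two weights has a coefficient $c(w^*)<0$. Let $N=|w^*|$ and $\kappa=|c(w^*)|\alpha_*^N$.

*Step 1: operators that display the coefficients.* Let $Y$ be the space with the sum norm whose basis consists of vectors $\delta_w$ for $|w|\leqslant N$ and one more vector $\delta_*$. Let $\psi$ be the sum of the coordinates. Define
$$U_i\delta_w=\delta_{iw}\ \ (|w|<N),\qquad U_i\delta_w=\delta_*\ \ (|w|=N),\qquad U_i\delta_*=\delta_*.$$
Then $\psi U_i=\psi$, and $U_w=\psi(\cdot)\delta_*$ for $|w|>N$.

Let $X=Y\oplus Y$ with the sum norm, and let $J(p,q)=(q,p)$. For a functional $\ell$ on $Y$ with all coefficients $\pm1$, put
$$\pi(p,q)=\ell(p)\delta_*+q,\qquad \widehat U_i(p,q)=(0,U_i\pi(p,q)).$$
Then $\pi\widehat U_i=U_i\pi$. Both families $U_i$ and $\widehat U_i$ satisfy the hypothesis of Lemma 1(b).

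Set $\alpha_0=\alpha$ and $\alpha_1=\dots=\alpha_k=\beta$, and put $W_0=I$. For $j=0,1,2$, let $S_j$ be the operator $W_j(D)A_0^{-1}$ formed from $A_i=I-\alpha_iU_i$. Let $\widehat S_j$ be formed in the same way from the $\widehat U_i$.

By Lemma 1(b), the series (3) applies for $(\alpha,\beta)$ near $(\alpha_*,\alpha_*)$, and these operators depend continuously on $(\alpha,\beta)$ there. One neighborhood serves all of the finitely many $\ell$. We have $\pi\widehat S_j=S_j\pi$, and $\widehat S_j$ does not change the first component. Therefore
$$\widehat S_j(p,q)=\big(p,\ S_j\pi(p,q)-\ell(p)\delta_*\big).\tag{10}$$

At $\alpha=\beta=\alpha_*$, formulas (5) and (6) give
$$\psi S_j=\frac{\psi}{1-\alpha_*},\qquad S_j\delta_*=\frac{\delta_*}{1-\alpha_*}.\tag{11}$$
For the weight with the negative coefficient, they also show that the $\delta_{w^*}$-coordinate of $S_j\delta_\emptyset$ is $-\kappa$.

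*Step 2: a strict gain at radius $R$.* Let $\xi_j=(1-\varepsilon)\delta_*+\varepsilon\delta_\emptyset$ for the index $j\in\{1,2\}$ of that weight, and let $\xi_j=\delta_*$ for the other index. For positive $r,a,b$, define
$$
\begin{aligned}
\nu&=r\delta_*-S_0(r\delta_*+a\xi_1),\\
z&=r\delta_*-S_1(r\delta_*+a\xi_1),\\
v(b)&=z-S_2(z-b\xi_2).
\end{aligned}\tag{12}
$$
Since $S_0=(I-\alpha U_0)^{-1}$, all coordinates of $\nu$ are nonpositive, its $\delta_*$-coordinate is negative, and
$$\|\nu\|=\frac{\alpha r+a}{1-\alpha}.$$
Let $\rho$ be twice the sum of the absolute values of the coordinates of $z$ other than the $\delta_*$-coordinate.

First take $(r,\alpha,\beta,a)=(R,\alpha_*,\alpha_*,a_*)$. By (9) and (11),
$$\psi(z)=-R,\qquad\psi(v(b))=R+\frac{b-a_*}{1-\alpha_*}.$$
As $\varepsilon\to0$, we have $z=-R\delta_*+O(\varepsilon)$ and $v(b)=\psi(v(b))\delta_*+O(\varepsilon)$, uniformly for bounded $b$. In particular, $\rho=O(\varepsilon)$, so $\Phi(\rho)=o(\varepsilon)$.

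Put $b_0=a_*/2$. We claim that, for small $\varepsilon>0$, there is $b_1>b_0$ such that
$$\|v(b_0)\|<r<\|v(b_1)\|,\qquad b_1<\Phi(\|z\|)-\Phi(\rho).\tag{13}$$
The first inequality follows from $0<\psi(v(b_0))<R$. For the other two we distinguish two cases.

- If the negative coefficient belongs to $W_1$, then $z$ has the positive coordinate $a_*\kappa\varepsilon$. Hence $\|z\|\geqslant R+2a_*\kappa\varepsilon$, and
$$\Phi(\|z\|)-\Phi(\rho)\geqslant a_*+2\alpha_*a_*\kappa\varepsilon-o(\varepsilon).$$
Take $b_1=a_*+\varepsilon^2$. Then $\|v(b_1)\|\geqslant\psi(v(b_1))>R$.

- If it belongs to $W_2$, then $z=-R\delta_*$ and $\rho=0$, while $v(b)$ has the negative coordinate $-b\kappa\varepsilon$. Take $b_1=a_*-\varepsilon^2$. Then
$$\|v(b_1)\|\geqslant R-\frac{\varepsilon^2}{1-\alpha_*}+2b_1\kappa\varepsilon>R.$$

This proves (13). Fix $\varepsilon$ so small that, in addition, the $\delta_*$-coordinate of $z$ is negative and that of $v(b)$ is positive for $b\in[b_0,b_1]$.

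*Step 3: moving inside the ball.* The inequalities (13) and these signs persist for $(r,\alpha,\beta,a)$ near $(R,\alpha_*,\alpha_*,a_*)$. Note that $\|\nu\|$ does not depend on $\beta$ and equals $R$ at that point. We may therefore choose nearby parameters, in the order $r,\alpha,a,\beta$, so that
$$r<R,\qquad\alpha<\omega_0(r),\qquad a<\Phi(r),\qquad\beta<\omega_0(\min\{r,\|\nu\|\}).\tag{14}$$
By (13), some $b\in(b_0,b_1)$ gives a vector $v=v(b)$ with $\|v\|=r$. Choose $\ell$ with $\ell(v)=r$. The $\delta_*$-coordinates of $v$ and $z$ have opposite signs, so
$$\|v-z\|\geqslant r+\|z\|-\rho.\tag{15}$$

*Step 4: the cycle.* In $X$, put
$$x_0=(v,0),\qquad y^i=((1-h_i)v,\ h_i\nu),\qquad z_0=(0,z).$$
Prescribe
$$F(x_0)=(v,a\xi_1),\qquad F(z_0)=(0,z-b\xi_2),\qquad F'(y^i)=I-\alpha_i\widehat U_i.$$
Prescribe also the mirror data $F(Jp)=JF(p)$ for $p=x_0,z_0$, and $F'(Jy^i)=JF'(y^i)J$.

We check the hypotheses of Lemma 2. Take the balls of radius $r$ about $x_0,Jx_0$ and those of radius $\|z\|-\rho$ about $z_0,Jz_0$. By (15) and the definition of the sum norm, the distance between any two centers is at least the sum of the radii. The required bounds on the values are in (13) and (14).

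The bounds on the derivatives follow from (14) and $\|y^i\|=(1-h_i)r+h_i\|\nu\|$. The points $y^i$ are distinct. They differ from all the points $Jy^l$, because the $\delta_*$-coordinate of $p-q$ is positive at $(p,q)=y^i$ and negative at $Jy^l$.

Lemma 2 now supplies $F$. By (10) and (12), the iteration from $x_0$ produces exactly the points $y^i$, $z_0$ and $x_1=(0,v)=Jx_0$. The mirror data then give $x_2=x_0$. Finally, $\|x_0\|=r<R$.

*Step 5: the maximum norm.* Let $\Sigma$ be the finite set of functionals on $X$ with all coefficients $\pm1$. The map $(\iota p)(\zeta)=\zeta(p)$ embeds $X$ isometrically in $\mathbb R^\Sigma$ with the maximum norm.

If an operator $T$ sends each basis vector to a basis vector up to sign, define $(\widetilde Tf)(\zeta)=f(\zeta\circ T)$. Then $\|\widetilde T\|=1$ and $\widetilde T\iota=\iota T$, and $T\mapsto\widetilde T$ is multiplicative. This applies to $J$ and the $\widehat U_i$.

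The extended operators again satisfy the hypothesis of Lemma 1(b), so the neighborhood in Step 1 can be chosen to serve them too. Transfer the points and values by $\iota$, and use the extended operators for the derivatives. All distances and bounds are preserved, and Lemma 2 gives the same cycle in $\mathbb R^\Sigma$.

(iii) Use the same construction with any $N$, with $\xi_1=\xi_2=\delta_*$, $\alpha=\beta=\alpha_*$ and $a=b=(1-2\alpha_*)r$. Then $\nu=z=-r\delta_*$, $v=r\delta_*$ and $\rho=0$. Since $r>R$, we have $\alpha_*<\omega_0(r)$ and $a=b=r\gamma(R)<\Phi(r)$. Thus Steps 4 and 5 apply. □

We next find the highest order that means allow. For a mean with measure $\mu_j$, put
$$t(\lambda)=\sum_{i=0}^k\lambda_i(1-h_i),\qquad T_j=\int_\Delta t\,d\mu_j\in[0,1].$$

**Theorem 2.** *Let $W_1$ and $W_2$ be means. On the equation*
$$f(s)=s+s^2+\tfrac43s^3=0,$$
*method (2) has order at most five at $s=0$. The order is five if and only if*
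$$T_1=\tfrac12,\qquad h_k=1,\qquad W_2=(I-D_k)^{-1}.\tag{16}$$
*Under (16), the order is at least five for every $C^3$ operator between Banach spaces that satisfies $(\mathcal A_1)$.*

*Consequently, every method (2) that has order at least six on this one cubic has a cycle strictly inside Newton's ball, as in Theorem 1(ii).*

**Proof.** Put $t_2(\lambda)=\sum\lambda_i(1-h_i)^2$ and $K_j=\int(t_2-t^2)\,d\mu_j$. Jensen's inequality gives $K_j\geqslant0$.

Start from $x_0=s$. Then $y_0^i=(1-h_i)s+h_is^2+O(s^3)$, and so
$$\sum\lambda_if'(y_0^i)=1+2ts+(2-2t+4t_2)s^2+O(s^3).$$
The quantity (4) is therefore
$$H_j=1-2T_js-(2-2T_j+4K_j)s^2+O(s^3).$$
It follows that
$$
\begin{aligned}
z_0&=(2T_1-1)s^2+\big(\tfrac23+4K_1\big)s^3+O(s^4),\\
x_1&=z_0\big[2T_2s+(3-2T_1-2T_2+4K_2)s^2+O(s^3)\big].
\end{aligned}
$$
Thus $z_0$ vanishes to order at most three. If $T_2=0$, the coefficient of $s^2$ in the bracket is at least $1$, so the bracket always vanishes to order at most two.

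Hence the order is at most five, with equality exactly when $T_1=\frac12$ and $T_2=0$. The condition $T_2=0$ says that $h_k=1$ and that $\mu_2$ is concentrated at $\lambda_k=1$.

For a $C^3$ operator, normalize as before and put $Q=F''(0)$. Then (4) equals $I-T_jQx_0+O(e_0^2)$. Hence
$$z_0=(T_1-\tfrac12)Q(x_0,x_0)+O(e_0^3).$$
Under (16), we obtain $z_0=O(e_0^3)$ and $x_1=O(e_0^2\|z_0\|+\|z_0\|^2)=O(e_0^5)$. □

Order six is attainable in (2) with other weights. Take
$$k=1,\qquad h_1=\tfrac23,\qquad W_1=I+\tfrac34D+\tfrac98D^2+\cdots,\qquad W_2=I+\tfrac32D+\cdots.\tag{17}$$
For smooth $F$, Taylor's formula gives $\|z_0-x_*\|=O(e_0^4)$, as for Jarratt's method [5]. It also gives $W_2(D)F'(x_0)^{-1}=F'(x_*)^{-1}+O(e_0^2)$, so $e_1=O(e_0^6)$. The family (1) satisfies (17) when $A$ is analytic at $\frac12$ with $A(\frac12)=1$, $A'(\frac12)=3$ and $A''(\frac12)=24$.

Another method satisfying (17) is
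$$
\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\tfrac12F'(x_n)^{-1}F(x_n)-(3F'(y_n)-F'(x_n))^{-1}F(x_n),\\
x_{n+1}&=z_n-\tfrac12\big(3F'(y_n)^{-1}-F'(x_n)^{-1}\big)F(z_n).
\end{aligned}\tag{18}
$$
By Theorem 2, it loses to Newton's method in the sum and maximum norms. In Hilbert spaces the ranking is reversed.

**Theorem 3.** *There is an absolute constant $\theta>2/5$ with the following property. Let $B_1$ be a Hilbert space, let $(\mathcal A_1)$ and $(\mathcal A_2)$ hold with $\omega_0(s)=Ls$, and let $U(x_*,\theta/L)\subset\Omega$. Then (18) is well defined from every $x_0\in U(x_*,\theta/L)$, and $e_{n+1}\leqslant0.98\,e_n$.*

**Proof.** In a Hilbert space, $\|E\|\leqslant\delta<1$ implies
$$\Big\|(I+E)^{-1}-\frac{I}{1-\delta^2}\Big\|\leqslant\frac{\delta}{1-\delta^2}.\tag{19}$$
To see this, put $p=(I+E)q$ and complete the square in $\|p-q\|^2\leqslant\delta^2\|q\|^2$.

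First suppose that $0<Le_0\leqslant2/5$. After normalizing and rescaling, we have $x_*=0$, $\|x_0\|=1$ and $\|F'(p)-I\|\leqslant\frac25\|p\|$. In particular, $\|F(p)-p\|\leqslant\frac15\|p\|^2$. Write
$$F'(x_0)=I+E_0,\qquad F'(y_0)=I+E_1,\qquad u_1=(I+E_0)^{-1}F(x_0),\qquad t=\|u_1\|.$$
Then $\frac47\leqslant t\leqslant2$ and $\|x_0-u_1\|\leqslant(2t+1)/5$. Therefore
$$\|y_0\|^2=\tfrac13+\tfrac23\|x_0-u_1\|^2-\tfrac29t^2\leqslant\frac{81+24t-26t^2}{225}.$$
The right side decreases for $t\geqslant\frac47$. Hence $\|y_0\|\leqslant\frac{13}{21}$, and $\beta:=\|E_1\|\leqslant\frac{26}{105}<\frac14$. For $t\geqslant\frac32$, we get $\beta\leqslant0.204$.

Put $E=(3E_1-E_0)/2$. Then $\|E\|\leqslant\frac15+\frac32\beta\leqslant\frac47$, so $u_2=(I+E)^{-1}F(x_0)$ exists, and $\|u_2\|\leqslant12/(8-15\beta)$. By (19) with $\delta=\frac47$,
$$\|2u_1-u_2\|\leqslant\Big\|2u_1-\tfrac{49}{33}(I+E_0)u_1\Big\|+\tfrac{28}{33}\cdot\tfrac65\leqslant\frac{61t+56}{55}.$$
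Since
$$z_0=x_0-\tfrac12(u_1+u_2)=x_0-F(x_0)+\tfrac14E_0(2u_1-u_2)+\tfrac34E_1u_2,$$
we obtain
$$\|z_0\|\leqslant\frac15+\frac{61t+56}{550}+\frac{9\beta}{8-15\beta}.$$
This is less than $0.99$ for $t\leqslant\frac32$, and less than $0.9$ for $\frac32\leqslant t\leqslant2$.

Let $H=\frac32(I+E_1)^{-1}-\frac12(I+E_0)^{-1}$. Applying (19) with $\delta=\frac14$ and $\delta=\frac25$, we get
$$\big\|H-\tfrac{211}{210}I\big\|\leqslant\tfrac{134}{210},\qquad\text{so}\qquad\|H-I\|\leqslant\tfrac9{14}.$$
Thus
$$\|x_1\|\leqslant\tfrac9{14}\|z_0\|+\tfrac{23}{70}\|z_0\|^2\leqslant\tfrac{34}{35}<0.98.$$

Each of these estimates has a right side that depends continuously on the bound $2/5$ for $Le_0$. Hence $\|y_0\|<1$, $\|z_0\|<1$, the invertibility of the operators, and $\|x_1\|<0.98$ all persist for $Le_0\leqslant\theta$, with some absolute $\theta>2/5$. Induction completes the proof. □

**Remark 1.**

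(a) By (8), Newton's method converges on $U(x_*,R)$. For $r>R$, Lemma 2 gives a real function with $F(\pm r)=\pm2(1-\alpha_*)r$ and $F'(\pm r)=1-\alpha_*$. Newton's method then cycles between $r$ and $-r$. Acting on one coordinate gives the same example in any nonzero Hilbert space. Thus Theorem 3 exceeds the true Newton radius.

(b) For $k=1$, formula (4) is the integral representation of a Kubo–Ando mean [8] of $F'(x_n)^{-1}$ and $F'(y_n^1)^{-1}$. In the notation of (1), the means are
$$A(V)=\int_0^1V\big((1-\lambda)V+\lambda(I-V)\big)^{-1}d\mu(\lambda).$$
They include the weights $A=I$ and $A=2V$ tested in [2]. The last step of (1), however, has $c(0)=-\frac12$. So Theorem 1(ii) applies to (1) for every real analytic $A$ with $A(\frac12)=1$.

(c) The only mean that is a polynomial in $D$ is $W=I$. Indeed, a polynomial mean has $\int\lambda_i^m\,d\mu=0$ for all $i\geqslant1$ and large $m$.

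(d) Nodes outside $[0,1]$ cannot keep Newton's ball when $\Omega=U(x_*,R)$. Prescribe only $F(x_0)$ and $F'(x_0)$ in Step 4, with $v=r\delta_*$. As $(r,\alpha,a)\to(R,\alpha_*,a_*)$, the point with node $h$ has norm tending to $(|1-h|+|h|)R>R$.

(e) The barrier concerns derivatives taken on the Newton segment. If $W_1$ is a mean with $T_1=\frac12$ and the last step is a Newton step from $z_n$, then (8) still gives the radius $R$. This method has order at least six for smooth $F$, at the cost of evaluating $F'(z_n)$.

## 3. Numerical examples

**Example 3.1.** Let $\omega_0(s)=Ls$. We show that every method satisfying (17) has a cycle at distance $0.38/L$ from the solution of a smooth system in $\mathbb R^4$ with the sum norm. Newton's radius is $0.4/L$. By scaling, we may take $L=1$.

Let $Y$ have the basis $\delta,\delta'$, let $X=Y\oplus Y$ with the sum norm, and let $\psi$ be the sum of the coordinates in $Y$. Put
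$$r=0.38,\qquad\alpha=0.379,\qquad\beta=0.345,\qquad a=0.072.$$
Define operators $M_0,M_1$ on $X$, with values in the second summand, by the following table.

| | $(p,0)$ | $(0,\delta)$ | $(0,\delta')$ |
|---|---|---|---|
| $M_0$ | $\alpha\psi(p)\delta$ | $\beta\delta$ | $-\alpha\delta$ |
| $M_1$ | $\beta\psi(p)\delta'$ | $\beta\delta$ | $\beta\delta$ |

Then $\|M_0\|=\alpha$ and $\|M_1\|=\beta$. For a vector $v\geqslant0$ with $\psi(v)=r$, to be determined, prescribe
$$x_0=(v,0),\qquad F(x_0)=(v,a\delta),\qquad F'(x_0)=I-M_0,\qquad F'(y_0)=I-M_1.$$
Here $D^3=0$, and $D^2=0$ on the second summand. So only the coefficients displayed in (17) enter the computation. We find $y_0=(\frac13v,\frac23\nu)$ and $z_0=(0,z)$, where
$$\nu=-\frac{\alpha r+a}{1-\beta}\,\delta,\qquad
z=-\frac{r(2\alpha+3\alpha\beta+9\beta^2)/8+a}{1-\beta}\,\delta-\frac{3r\beta}4\,\delta'.$$
Numerically, $\|y_0\|\approx0.34653$ and $z\approx-0.27102\,\delta-0.09833\,\delta'$.

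Prescribe $F(z_0)=(0,z-b\delta')$. On the second summand, the operator $W_2(D)F'(x_0)^{-1}$ sends $\delta$ to $\delta/(1-\beta)$ and $\delta'$ to $\delta'+\kappa\delta$, where
$$\kappa=\frac{\alpha+3\beta}{2(1-\beta)}\approx1.07939.$$
Thus $x_1=(0,v')$, with $v'\approx0.24888\,\delta+b(\delta'+\kappa\delta)$ independent of $v$. Choose $b\approx0.06306$ so that $\|v'\|=r$, and take $v=v'$.

The vectors $v$ and $z$ have opposite signs, so $\|v-z\|=r+\|z\|$. Also
$$\alpha<r,\qquad\beta<\|y_0\|,\qquad a<\frac{r^2}2=0.0722,\qquad b<\frac{\|z\|^2}2\approx0.06821.$$
Lemma 2, applied to these data and their mirror images, gives the cycle. In particular, the radius of (18) is at most $0.38/L$ in this space, although it exceeds $0.4/L$ in every Hilbert space.

**Example 3.2.** Take $k=1$, $h_1=1$, $W_1=\frac12I+\frac12(I-D)^{-1}$ and $W_2=(I-D)^{-1}$. This is a fifth-order method of Grau-Sánchez, Grau and Noguera [3]. Like (1), it uses two function values and two derivatives. Both of its weights are means, and (16) holds. It therefore has both the largest radius and the highest order compatible with that radius.

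Table 1 compares its radius from Theorem 1 with the radii reported in [2] for method (1), using the same functions $\omega_0$. The values from [2] also require bounds beyond $(\mathcal A_2)$.

| Problem in [2] | $\omega_0(s)$ | (1), $A=I$ | (1), $A=2V$ | Means, Theorem 1 |
|---|---|---|---|---|
| Example 3.1 | $(e-1)s$ | 0.1544 | 0.0798 | 0.2328 |
| Example 3.2 | $7.5s$ | 0.0222 | 0.0222 | 0.0533 |
| Example 3.3 | $96.6629073s$ | 0.00230 | 0.00230 | 0.00414 |

Table 1: radii of convergence.

## 4. Conclusions

Under the center condition alone, and over all real Banach spaces, the methods (2) with the largest radius of convergence are exactly those whose weights are means. Their radius is Newton's, and their highest order is five. Every sixth-order method of the class has a smaller radius, as shown by a cycle of a smooth finite system. Even this worst-case ranking depends on the norm, since under a center-Lipschitz condition method (18) has a larger radius than Newton's method in Hilbert spaces.

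Two questions remain open here. The first is to identify the best weights in Hilbert spaces. The second is to identify them when a modulus of continuity of $F'$ is prescribed in addition to $\omega_0$. Theorem 1(i) remains valid in that setting, but our cycles need not respect the additional modulus.
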